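# SUBGRADIENTS AND DISTRIBUTIONAL GRADIENTS OF CONTINUOUS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A continuous function $f$ on an open subset of $\mathbf R^n$ can be differentiated in two generalized senses. It has a gradient $\nabla f$ as a distribution. It also has at each point a closed convex set $\partial f(x)$ of *subgradients*, introduced by Clarke [**4**] and described by Rockafellar [**15**] in terms of subderivatives. The second theory has a mirror image, the set $\tilde\partial f(x)=-\partial(-f)(x)$ of *upper subgradients*. When $f$ is Lipschitzian, the three objects are compatible:

$$(1.1)\qquad \nabla f(x)\in\partial f(x)\cap\tilde\partial f(x)\quad\text{for almost every }x.$$

Rockafellar's purpose in [**15**], [**16**] was to carry the calculus beyond the Lipschitzian case. He proved that $\partial f(x)=\tilde\partial f(x)$ wherever $f$ is directionally Lipschitzian. He took this as evidence that a disagreement between the two sets, when both are nonempty, is exceptional [**15**, §8]. Two questions remain. Must lower and upper subgradients agree anywhere? And if $\nabla f$ is an integrable function, must it be a subgradient?

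The same questions arise for viscosity solutions, which are defined by one inequality on lower subgradients and another on upper ones [**6**], [**7**]. The usual proof that such a solution satisfies its equation almost everywhere goes through pointwise differentiability. It requires $W^{1,p}$ with $p>n$ for equations of first order, and $W^{2,p}$ with $p>n/2$ for those of second order (cf. [**2**], [**3**]).

Whether a viscosity solution even determines the right side of its equation was studied by Evans [**8**] and Frankowska [**9**]. Tran and Yu [**19**] recently showed that it need not, and theirs is the closest result to ours. They construct a continuous function in the plane whose lower and upper subdifferentials have disjoint closed graphs. At each point at least one of the two sets is empty, and by Theorem 1 below the function is not in $W^{1,1}$.

In this paper we determine the Sobolev classes in which (1.1) is valid. It holds for continuous functions in $W^{1,p}$ when $p>n-1$. For $n\geq3$ it breaks down completely at $p=n-1$. Given any three continuous functions $\alpha,\beta,g$ on a closed cube, we construct a continuous function $f\in W^{1,n-1}$ and a continuous, nowhere vanishing vector field $X$ such that, inside the cube,

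$$(1.2)\qquad\begin{aligned}\partial f(x)&=\{z\mid\langle X(x),z\rangle=\alpha(x)\}&&\text{for every }x,\\ \tilde\partial f(x)&=\{z\mid\langle X(x),z\rangle=\beta(x)\}&&\text{for every }x,\\ \langle X(x),\nabla f(x)\rangle&=g(x)&&\text{for almost every }x.\end{aligned}$$

Thus each of the three theories assigns to $f$ a single, continuous derivative along $X$, and the three derivatives can be prescribed independently. This happens already for functions of finite Dirichlet integral in $\mathbf R^3$. Convexification is not responsible, since the limiting subdifferentials of $f$ are the same hyperplanes.

More precisely, a rearrangement-invariant space of gradients ensures (1.1) for continuous functions if and only if it lies in the Lorentz space $L^{n-1,1}$. In $W^{m,p}$ with $p>1$ the condition is $mp>n-1$ (§3, §6). The restriction $n\geq 3$ is needed even without a Sobolev assumption: for a continuous function in the plane, the points where $\partial f(x)$ and $\tilde\partial f(x)$ are nonempty and disjoint form a nowhere dense set (§7).

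For continuous viscosity solutions, the exponents $n$ and $n/2$ can be lowered to $n-1$ and $(n-1)/2$, and these are optimal for $n\geq3$ and $n\geq4$ respectively. In particular, the unique solution of a Cauchy problem with a smooth, compactly supported Hamiltonian can be a Sobolev function that violates the equation on a set of positive measure (§8).

The positive half is short. It rests on the regular approximate differential of Goffman and Ziemer [**10**], with the Lorentz refinement familiar from Stein [**18**] and Onninen [**14**]. The main work is the construction of (1.2). It uses the relation between subgradients and trajectories from viability theory [**5**], and it produces a vector field with nonunique trajectories, in the spirit of Hartman's example [**11**]. Concentration on thin tubes and correction by fast oscillations are known devices for transport equations; see Modena and Székelyhidi [**13**]. The new step is Proposition 4. It improves the lower subgradients of a function at all points, at negligible cost in the Sobolev norm, while nearly preserving what has been achieved for the upper ones.

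**2. Subgradients and function spaces.** Throughout, $n\geq2$, $d=n-1$, and the functions to be differentiated are continuous and real-valued. The definitions of [**15**] then read

$$(2.1)\qquad f^\uparrow(x;v)=\sup_{\rho>0}\ \limsup_{x'\to x,\ \lambda\downarrow0}\ \inf_{|v'-v|\leq\rho}\frac{f(x'+\lambda v')-f(x')}{\lambda},$$

$$\partial f(x)=\{z\mid\langle v,z\rangle\leq f^\uparrow(x;v)\text{ for all }v\}.$$

Let $D^-f(x)$ be the set of $z$ such that $f(x')\geq f(x)+\langle z,x'-x\rangle+o(|x'-x|)$, and let $D^+f(x)=-D^-(-f)(x)$. The *limiting subdifferential* $\partial_Lf(x)$ consists of the limits of sequences $z_k\in D^-f(x_k)$ with $x_k\to x$. We put $\tilde\partial_Lf(x)=-\partial_L(-f)(x)$. The following fact is well known (cf. [**17**]).

PROPOSITION 1. *One has $D^-f(x)\subset\partial_Lf(x)\subset\partial f(x)$.*

*Proof.* Let $z_k\in D^-f(x_k)$, $x_k\to x$, $z_k\to z$. Suppose $f^\uparrow(x;v)<c$, and fix $\rho>0$. For large $k$ and small $\lambda$ there is $v'$ with $|v'-v|\leq\rho$ and $f(x_k+\lambda v')\leq f(x_k)+\lambda c$. Letting $\lambda\downarrow0$ gives $\langle v,z_k\rangle\leq c+\rho|z_k|$. Hence $\langle v,z\rangle\leq c$.

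The construction takes place on $Q=[0,1]\times\mathbf T$, where $\mathbf T=\mathbf R^d/\mathbf Z^d$. Points are written $x=(t,y)$, and $|y-y'|$ is the distance in $\mathbf T$. Functions on $Q$ are identified with periodic functions on $[0,1]\times\mathbf R^d$.

We let $\mathcal W$, with norm $\|\cdot\|$, denote a Banach space of one of two kinds. The first is $W^{m,p}(Q)$, where $m\geq1$ and $1\leq p<\infty$. The second is the space $W^1Y$ of functions in $W^{1,1}(Q)$ with $|\nabla f|\in Y$, where $Y$ is a rearrangement-invariant Banach function space on $Q$ [**1**]. This includes $W^{1,p}$ and the Orlicz–Sobolev spaces.

Recall that $h\in L^{d,1}$ means

$$\Lambda(h)=\int_0^\infty\operatorname{meas}\{|h|>\lambda\}^{1/d}\,d\lambda<\infty.$$

Equivalently, $\int h^*(s)s^{1/d-1}ds<\infty$, where $h^*$ is the decreasing rearrangement. We call $W^{m,p}$ *supercritical* if $mp>d$ or $(m,p)=(d,1)$, and we call $W^1Y$ *supercritical* if $Y\subset L^{d,1}$. The remaining spaces are *subcritical*. They exist only for $n\geq3$, and then $W^{1,n-1}$ is one of them.

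A space $Y\not\subset L^{d,1}$ contains an unbounded function, and therefore

$$(2.2)\qquad\|1_A\|_Y\to0\quad\text{as}\quad\operatorname{meas}A\to0.$$

The other property of subcritical spaces that we need is that curves have zero capacity.

PROPOSITION 2. *Let $\mathcal W$ be subcritical. Let $\gamma_i:[0,1]\to\mathbf T$ and $D_i:[0,1]\to\mathbf R$ be smooth, $i=1,\dots,N$. For $w\in(0,1/4)$ and $\eta>0$ there is a smooth nonincreasing $\varphi:[0,\infty)\to[0,1]$, equal to $1$ near $0$ and to $0$ on $[w,\infty)$, such that*

$$\Big\|\sum_iD_i(t)\,\varphi(|y-\gamma_i(t)|)\Big\|\leq\eta.$$

*Proof.* For $W^{m,p}$ it suffices to make $\varphi(|y|)$ small in $W^{m,p}(\mathbf R^d)$. Take a smooth nondecreasing $\varphi_0$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\varphi(\rho)=\varphi_0(A^{-1}\log(w'/\rho))$, with $w'\leq w$ and $A\geq1$. The $L^p$ norm is small when $w'$ is small. The derivatives of orders $1,\dots,m$ are bounded by $CA^{-1}|y|^{-m}$ and vanish unless $w'e^{-A}<|y|<w'$. Their $p$th powers have integral $O(A^{-p})$ if $mp<d$, and $O(A^{1-p})$ if $mp=d$. In the latter case $p>1$, so both bounds tend to $0$ as $A\to\infty$.

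For $W^1Y$, take $h\in Y\setminus L^{d,1}$. Put $G(\rho)=h^*(\omega_d\rho^d)$ for $\rho<w$ and $G=0$ otherwise, where $\omega_d$ is the volume of the unit ball. Then $G$ is nonincreasing and not integrable at $0$, and $\|G(|y-\gamma_i(t)|)\|_Y\leq\|h\|_Y$. Given $\epsilon>0$, choose $w'<w$ with $\epsilon G\geq1$ on $(0,w')$. Choose a smooth $\psi$ with compact support in $(0,w')$ such that $0\leq\psi\leq\epsilon G$ and $\int\psi=1$. For $\varphi(\rho)=\int_\rho^\infty\psi$, both $\varphi$ and $|\varphi'|$ are at most $\epsilon G$. The norm in question is therefore $O(\epsilon)$.

**3. Compatibility in the supercritical case.** To find a subgradient near $\nabla f(x)$, it is enough to control $f$ on the boundaries of small cubes around $x$. This is why the relevant dimension is $d$.

THEOREM 1. *Let $f$ be continuous on an open subset of $\mathbf R^n$. Suppose that $f\in W^{m,p}_{\rm loc}$, where $mp>d$ or $(m,p)=(d,1)$, or else that $f\in W^{1,1}_{\rm loc}$ and $\nabla f\in L^{d,1}_{\rm loc}$. Then for almost every $x$,*

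$$\nabla f(x)\in\partial_Lf(x)\cap\tilde\partial_Lf(x),$$

*and in particular* (1.1) *holds. If $m\geq2$, there are moreover, for almost every $x$, points $x_k\to x$ and quadratic polynomials $\psi_k$ such that $f-\psi_k$ has a local minimum at $x_k$ and*

$$\nabla\psi_k(x_k)\to\nabla f(x),\qquad\nabla^2\psi_k\to\nabla^2f(x).$$

*The same is true with local maxima.*

*Proof.* In the Lorentz case put $m=p=1$; we may suppose there that $d\geq2$, since $L^{1,1}=L^1$. Let $P_j$ be the Taylor polynomial of degree $j$ formed from the weak derivatives at $x$, and let

$$R_r(\xi)=r^{-m}(f-P_m)(x+r\xi),\qquad\xi\in I=(-1,1)^n.$$

For almost every $x$ one has $R_r\to0$ in $W^{m,p}(I)$ as $r\downarrow0$. This is the theorem on $L^p$-differentiability ([**3**], [**20**, §3.4]), applied to $f$ and its derivatives. We claim that for almost every $x$ and each $i$,

$$(3.1)\qquad\int_{-1}^1\sup\{|R_r(\xi)|:\xi\in I,\ \xi_i=a\}\,da\to0.$$

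In the first case this follows from Fubini's theorem and the embedding of $W^{m,p}$ of a $d$-dimensional cube in the bounded continuous functions.

In the Lorentz case we use the inequality $\sup|h|\leq C(\|h\|_{L^1}+\Lambda(\nabla h))$ on a $d$-dimensional cube. It follows from the Riesz potential bound for $h$ minus its mean, together with $\int_A|\xi|^{1-d}d\xi\leq C(\operatorname{meas}A)^{1/d}$. By Hölder's inequality, the integral over $a$ of the quantities $\Lambda$ for the slices is at most $C\Lambda(\nabla R_r)$, the latter being taken over $I$. So it suffices to show that $\Lambda(\nabla R_r)\to0$.

Restrict $f$ to a relatively compact open set, and put

$$\mu(\lambda)=\operatorname{meas}\{|\nabla f|>\lambda\},\qquad G(x)=\int_0^{|\nabla f(x)|}\mu(\lambda)^{1/d-1}d\lambda.$$

Then $\int G=\Lambda(\nabla f)<\infty$, so we may take $x$ to be a Lebesgue point of $G$. Let $\mu_r$ be the distribution function of $|\nabla f(x+r\xi)|$ on $I$. Hölder's inequality gives

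$$\int_A^\infty\mu_r^{1/d}\,d\lambda\leq\Big(\int_IG(x+r\xi)\,d\xi\Big)^{1/d}\Big(\int_A^\infty\mu^{1/d}\,d\lambda\Big)^{1-1/d}.$$

Thus large values of $\lambda$ contribute little to $\Lambda(\nabla R_r)$, uniformly for small $r$. Any bounded range of $\lambda$ contributes $o(1)$, because $\nabla R_r\to0$ in measure. This proves (3.1).

Let $j=\min\{m,2\}$. By (3.1) there are numbers $a_r\in(1/2,1)$ such that $f-P_j=o(r^j)$ uniformly on the boundary of the cube $x+ra_rI$. Fix $\epsilon>0$ and put

$$\psi(x')=P_j(x')-\epsilon r^{j-2}|x'-x|^2.$$

For small $r$, the function $f-\psi$ is positive on that boundary and zero at $x$. It therefore has a local minimum at some $x_r$ inside the cube. There $\nabla\psi(x_r)\in D^-f(x_r)$ and $\nabla\psi(x_r)=\nabla f(x)+O(\epsilon+r)$. If $j=2$, the Hessian of $\psi$ differs from $\nabla^2f(x)$ by $O(\epsilon)$. Let $r$ and then $\epsilon$ tend to $0$, and apply the same argument to $-f$.

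**4. Trajectories and thin tubes.** In §§4–6 we assume $d\geq2$. Smooth functions on $Q$ are extended smoothly to $J\times\mathbf T$, where $J=[-1,2]$. A *$\delta$-trajectory* of a field $b$ with values in $\mathbf R^d$ is a Lipschitzian path $\sigma$ in $\mathbf T$ such that

$$|\sigma'(t)-b(t,\sigma(t))|\leq\delta\quad\text{for almost every }t.$$

Let $b$ be smooth, and let $\gamma_1,\dots,\gamma_N$ be smooth paths on $J$ with disjoint graphs. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For small $w>0$ define

$$(4.1)\qquad b_w(t,y)=b(t,y)+\sum_i\chi\big(|y-\gamma_i(t)|/w\big)\big(\gamma_i'(t)-b(t,y)\big),$$

$$\rho(t,y)=\min_i|y-\gamma_i(t)|.$$

Thus $b_w=\gamma_i'$ within distance $w$ of $\gamma_i$, and $b_w=b$ where $\rho\geq2w$. The difference $b_w-b$ need not be uniformly small. Nevertheless, an arbitrarily small control is enough to leave the tubes, to avoid them, and to enter them.

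PROPOSITION 3. *Let $\delta\geq0$ and $0<4\nu<\tau\leq1$. For all sufficiently small $w$ the following holds. Let $\sigma$ be a $\delta$-trajectory of $b$ on an interval $[s,s']\subset J$ of length at least $\tau$. Then there is a $(\delta+\nu)$-trajectory $\hat\sigma$ of $b_w$ on $[s,s']$, with the same endpoints, such that $|\hat\sigma-\sigma|\leq\nu$ and the function*

$$(4.2)\qquad t\mapsto\min\{\rho(t,\hat\sigma(t)),w\}$$

*is nondecreasing on $[s,s'-\nu]$ and equal to $w$ on $[s+\nu,s'-\nu]$.*

*Proof.* Let $M$ bound $|b|+\delta+1$, the $|\gamma_i'|$, and the Lipschitz constant of $b$. A number $K\geq2M+2$ will be fixed below, independently of $w$ and $\sigma$. The terms $O(w)$ may depend on $K$ but are uniform in $\sigma,s,s'$.

We first move to distance $Kw$ from the paths $\gamma_i$. If $\rho(s,\sigma(s))\geq Kw$, put $s_1=s$. Otherwise $|\sigma(s)-\gamma_i(s)|<Kw$ for one index $i$. Since $d\geq2$, there is a unit vector $e$ with

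$$\langle e,b(s,\gamma_i(s))-\gamma_i'(s)\rangle=0,\qquad\langle e,\sigma(s)-\gamma_i(s)\rangle\geq0.$$

Solve $\hat\sigma'=b_w(t,\hat\sigma)+\nu e$, $\hat\sigma(s)=\sigma(s)$, up to the time $s_1=s+2Kw/\nu$. The difference $\zeta=\hat\sigma-\gamma_i$ remains $O(w)$, so no other tube is met, and

$$\zeta'=\big(1-\chi(|\zeta|/w)\big)\big(b(t,\hat\sigma)-\gamma_i'(t)\big)+\nu e.$$

Hence $\langle\zeta',e\rangle\geq\nu-O(w)\geq\nu/2$. It follows that $\langle\zeta,e\rangle\geq0$ throughout and that $\rho(s_1,\hat\sigma(s_1))\geq Kw$. Where $|\zeta|<w$ one has $\zeta'=\nu e$, so $(|\zeta|^2)'\geq0$. Thus (4.2) is nondecreasing on $[s,s_1]$.

The same procedure, run backward from $s'$, defines $\hat\sigma$ on an interval $[s_2,s']$ of length $O(w)$, with $\rho(s_2,\hat\sigma(s_2))\geq Kw$. On both end intervals, $|\hat\sigma-\sigma|=O(w)$.

On $[s_1,s_2]$ consider the paths

$$\sigma_v(t)=\sigma(t)+a(t)+\theta(t)v,\qquad\theta(t)=\min\{t-s_1,s_2-t\},\qquad|v|\leq\nu/(20M).$$

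Here $a$ is the affine function, of size and slope $O(w)$, that makes the endpoints agree with those already found. For small $w$, each $\sigma_v$ is a $(\delta+\nu)$-trajectory of $b$ within $\nu$ of $\sigma$, and $\sigma_v-\gamma_i$ has Lipschitz constant at most $2M$. It remains to choose $v$ so that $\rho(t,\sigma_v(t))\geq2w$ on $[s_1,s_2]$, for then $b_w=b$ along $\sigma_v$.

This inequality is automatic where $\theta(t)\leq r_0=(K-2)w/(2M)$. Note that $r_0\geq w$. For $r=2^jr_0$, $j\geq0$, the set $\{t\mid r\leq\theta(t)\leq2r\}$ has a $w$-dense subset of at most $4r/w$ points $t_0$. If $|\sigma_v(t)-\gamma_i(t)|<2w$ somewhere in this set, then

$$|\sigma_v(t_0)-\gamma_i(t_0)|\leq(2+2M)w$$

for one of these points. This confines $v$ to a ball of radius $(2+2M)w/r$. (Only one lattice translate can occur, because $|\theta v|\leq1/8$.) The excluded vectors $v$ therefore have measure at most

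$$C\sum_{j\geq0}\big(w/(2^jr_0)\big)^{d-1}\leq C'(K-2)^{1-d},$$

where $C'$ depends only on $N,M,d$. Since $d\geq2$, we can fix $K$ so that this is less than the volume of the ball $|v|\leq\nu/(20M)$. Any remaining $v$ completes the definition of $\hat\sigma$.

**5. Two perturbations.** Fix continuous functions $\alpha,\beta,g$ on $Q$ and a subcritical space $\mathcal W$. A pair $(b,f)$ has the *lower property* $L(\delta,\epsilon)$ if for every $(s,y)\in Q$ there is a $\delta$-trajectory $\sigma$ of $b$ with $\sigma(s)=y$ and

$$(5.1)\qquad f(t,\sigma(t))\leq f(s,y)+\int_s^t\alpha(t',\sigma(t'))\,dt'+\epsilon\quad\text{for all }t\in[0,1].$$

It has the *upper property* $U(\delta,\epsilon)$ if the same is true with (5.1) replaced by

$$(5.2)\qquad f(t,\sigma(t))\geq f(s,y)+\int_s^t\beta(t',\sigma(t'))\,dt'-\epsilon\quad\text{for all }t\in[0,1].$$

Replacing $(f,\alpha,\beta,g)$ by $(-f,-\beta,-\alpha,-g)$ interchanges the two properties. We also put

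$$E(b,f)=\partial f/\partial t+\langle b,\nabla_yf\rangle-g.$$

The first perturbation lowers $f$ along finitely many thin trenches. Its uniform size is governed by the old errors $\delta,\epsilon$, while the new errors are as small as we please. The extra depth $\mu$ will serve to make the subdifferentials nonempty.

PROPOSITION 4. *Let $(b,f)$ be smooth with properties $L(\delta,\epsilon)$ and $U(\delta',\epsilon')$, and let $\mu,\eta\in(0,1)$. There is a smooth pair $(\hat b,\hat f)$ such that:*

(a) *$|\hat b-b|\leq\delta+\eta$, $\ |\hat f-f|\leq\epsilon+\mu+\eta$, and $\|\hat f-f\|\leq\eta$;*

(b) *$(\hat b,\hat f)$ has properties $L(\eta,\eta)$ and $U(\delta'+\eta,\epsilon'+\eta)$;*

(c) *for some $w\in(0,\eta^2)$, every point of $Q$ is within $\eta$ of a point $(s,y)$ such that*

$$\hat f(s,y')\geq\hat f(s,y)+\mu-\eta\quad\text{whenever }|y'-y|=w;$$

(d) *if $\mathcal W=W^1Y$, then $\|E(\hat b,\hat f)-E(b,f)\|_Y\leq\eta^2$.*

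*Proof.* Four small parameters $\tau,\kappa,\nu,w$ are chosen in this order, each sufficiently small in terms of everything before it. Constants $C$ depend only on $b,f,\alpha,\beta,\delta,\delta'$.

Take a finite $\kappa$-dense set of points $(s_i,y_i)$ in $Q$, and through each a $\delta$-trajectory $\sigma_i$ satisfying (5.1). Extend the control $\sigma_i'-b(t,\sigma_i)$ by zero, mollify it, and solve the resulting differential equation from $(s_i,y_i)$. By Gronwall's inequality this gives smooth $\delta$-trajectories on $J$ that approximate $\sigma_i$ uniformly on $[0,1]$. Arbitrarily small translations make their graphs disjoint, because the difference of two smooth paths has image of measure zero in $\mathbf T$.

We obtain in this way smooth $(\delta+\kappa)$-trajectories $\gamma_i$ with disjoint graphs, such that $|\gamma_i(s_i)-y_i|\leq\kappa$ and

$$f(t,\gamma_i(t))\leq h_i(t)+\mu+\epsilon+\kappa\quad\text{on }[0,1],$$

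where

$$h_i(t)=f(s_i,\gamma_i(s_i))-\mu+\int_{s_i}^t\alpha(t',\gamma_i(t'))\,dt'.$$

Choose smooth $D_i\geq0$ within $\kappa$ of $\max\{f(t,\gamma_i(t))-h_i(t),0\}$ on $[0,1]$. Then $D_i\leq\mu+\epsilon+2\kappa$ and $D_i(s_i)\geq\mu-\kappa$. The $\gamma_i$ and $D_i$ are fixed before $\nu$ and $w$. With $b_w$ from (4.1) and $\varphi$ from Proposition 2, set

$$\hat b=b_w,\qquad\hat f(t,y)=f(t,y)-\sum_iD_i(t)\,\varphi(|y-\gamma_i(t)|).$$

Then $\hat f\leq f$, $|\hat b|\leq C$, each $\gamma_i$ is an exact trajectory of $\hat b$, and

$$(5.3)\qquad\big|\hat f(t,\gamma_i(t))-\min\{f(t,\gamma_i(t)),h_i(t)\}\big|\leq\kappa.$$

Assertion (a) follows from these bounds, and (c) holds with the points $(s_i,\gamma_i(s_i))$. Since $\hat b=\gamma_i'$ within distance $w$ of $\gamma_i$, one has

$$E(\hat b,\hat f)-E(b,f)=\langle\hat b-b,\nabla_yf\rangle-\sum_iD_i'(t)\,\varphi(|y-\gamma_i(t)|).$$

This is bounded independently of $w$ and $\varphi$, and it vanishes outside a set of measure $O(w^d)$. So (d) follows from (2.2).

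For (b), fix $(s,y)\in Q$. We construct the required paths for $t\geq s$. The argument for $t\leq s$ is the same with time reversed, and the two halves are then joined. All estimates are uniform in $(s,y)$.

*Lower property, first case.* Suppose that $|y-\gamma_i(s)|<w$ and $h_i(s)\leq f(s,\gamma_i(s))$ for some $i$. Let $\sigma-\gamma_i$ move radially from $y-\gamma_i(s)$ to $0$ at speed $\kappa$, and then remain $0$. This defines a $\kappa$-trajectory $\sigma$ of $\hat b$.

The radial motion lasts at most $w/\kappa$, and $\varphi(|\sigma-\gamma_i|)$ does not decrease during it. On that part, therefore, $\hat f(t,\sigma(t))\leq\hat f(s,y)+o(1)$ as $w\to0$. Afterwards $\hat f(t,\sigma(t))\leq h_i(t)+\kappa$ by (5.3), which also gives

$$h_i(s)\leq\hat f(s,\gamma_i(s))+\kappa\leq\hat f(s,y)+\kappa+Cw.$$

Finally, $h_i(t)-h_i(s)$ differs by $o(1)$ from the integral of $\alpha$ along $\sigma$. Thus (5.1) holds for $\hat f$ with error $2\kappa+o(1)$.

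*Lower property, second case.* Otherwise, either $\rho(s,y)\geq w$ or the relevant $D_i(s)$ is at most $\kappa$. Hence $\hat f(s,y)\geq f(s,y)-\kappa$. Since $\hat f\leq f$, every $1$-trajectory of $\hat b$ from $(s,y)$ satisfies (5.1) for $\hat f$ with error $C\tau$, as long as $t\leq s+\tau$. If $s+\tau>1$, we take the exact trajectory.

If $s+\tau\leq1$, let $\xi$ be the exact trajectory of $b$ from $(s,y)$. Choose $(s_j,y_j)$ within $\kappa$ of $(s+\tau,\xi(s+\tau))$. The vector $a=\gamma_j(s+\tau)-\xi(s+\tau)$ has length at most $C\kappa$. So $\xi(t)+(t-s)a/\tau$ is a $(C\kappa/\tau)$-trajectory of $b$ from $y$ to $\gamma_j(s+\tau)$. Proposition 3 converts it into a $(C\kappa/\tau+\nu)$-trajectory of $\hat b$ with the same endpoints, which we continue along $\gamma_j$.

By its definition, $h_j(s+\tau)\leq f(s,y)+C\tau$. With (5.3), this gives (5.1) for $\hat f$ with error $C\tau$ up to $t=1$. The two cases together prove $L(\eta,\eta)$.

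*Upper property.* Take a $\delta'$-trajectory $\sigma$ of $b$ satisfying (5.2), and continue it as an exact trajectory from time $1$ to time $2$. Let $\hat\sigma$ be the $(\delta'+\nu)$-trajectory of $\hat b$ that Proposition 3 provides on $[s,2]$.

For $s+\nu\leq t\leq1$ one has $\hat f=f$ along $\hat\sigma$. If $\hat f\neq f$ at an earlier time, then by (4.2) the path has stayed in a single tube since time $s$, and its distance from the axis has not decreased. As $\varphi$ is nonincreasing, we have in either event

$$(f-\hat f)(t,\hat\sigma(t))\leq(f-\hat f)(s,y)+\nu\max_i\max|D_i'|.$$

Since $|\hat\sigma-\sigma|\leq\nu$, and $f$ and $\beta$ are uniformly continuous, it follows that

$$\hat f(t,\hat\sigma(t))-\hat f(s,y)\geq\int_s^t\beta(t',\hat\sigma(t'))\,dt'-\epsilon'-o(1)\quad\text{as }\nu\to0.$$

This proves $U(\delta'+\eta,\epsilon'+\eta)$ and completes the proof.

The second perturbation, a step of convex integration, adjusts the distributional derivative.

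PROPOSITION 5. *Let $\mathcal W=W^1Y$ be subcritical, let $(b,f)$ be smooth with $|b|\leq1$, and let $\eta,\theta>0$. There is a smooth pair $(\check b,\check f)$ with $|\check b-b|\leq\eta$, $\ |\check f-f|\leq\theta$, and*

$$\|\check f-f\|\leq2\eta^{-1}\|E(b,f)\|_Y+\theta,\qquad\|E(\check b,\check f)\|_Y\leq\theta.$$

*Proof.* Divide $Q$ into small cubes $K$. Let $b_K$ and $E_K$ be the values of $b$ and $E=E(b,f)$ at the center of $K$. Let $e_K\in\mathbf R^d$ be a unit vector orthogonal to $\nabla_yf$ at that point. Take smooth cutoffs $0\leq\zeta_K\leq1$, supported inside $K$ and equal to $1$ on most of $K$. Take a smooth periodic function $S$ with $|S'|\leq1$, and with $|S'|=1$ on most of each period. In $K$ put

$$\xi=\lambda\langle e_K,y-tb_K\rangle,\qquad\check f=f+\frac{E_K}{\eta\lambda}\zeta_KS(\xi),\qquad\check b=b-\eta\zeta_KS'(\xi)e_K.$$

With $a=\zeta_KS'(\xi)$, one finds that as $\lambda\to\infty$,

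$$\nabla(\check f-f)=\eta^{-1}E_K\,a\,\big(-\langle e_K,b_K\rangle,\ e_K\big)+O(1/\lambda),$$

$$E(\check b,\check f)=E-E_Ka^2+\eta^{-1}E_K\,a\langle b-b_K,e_K\rangle-\eta a\langle e_K,\nabla_yf\rangle+O(1/\lambda).$$

Take the cubes small, and take $\lambda$ large after all the other choices. The first formula gives the bound on $\|\check f-f\|$. By the second, $E(\check b,\check f)$ is uniformly close to $(1-a^2)E$. This function is bounded by $\max|E|$ and vanishes outside a set of arbitrarily small measure, so (2.2) applies.

**6. Independence in the subcritical case.** We come to the main result.

THEOREM 2. *Let $n\geq3$, let $\mathcal W$ be subcritical, let $\alpha,\beta$ be continuous on $Q$, and let $0<\epsilon\leq1$. There exist a continuous function $f\in\mathcal W$ and a continuous vector field $X=(1,b)$ with $|b|<\epsilon$ such that, at every interior point $x$ of $Q$,*

$$(6.1)\qquad\begin{aligned}\partial f(x)=\partial_Lf(x)&=\{z\mid\langle X(x),z\rangle=\alpha(x)\},\\ \tilde\partial f(x)=\tilde\partial_Lf(x)&=\{z\mid\langle X(x),z\rangle=\beta(x)\}.\end{aligned}$$

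*In addition, either one of the following can be arranged:*

(i) *$\|f\|<\epsilon$;*

(ii) *if $\mathcal W=W^1Y$ and $g$ is a given continuous function on $Q$, then $\langle X,\nabla f\rangle=g$ almost everywhere.*

Continuous functions on a small cube extend to $Q$. After scaling, statement (1.2) is therefore the case $Y=L^{n-1}$. We record two consequences before giving the proof.

COROLLARY 1. *For $n\geq2$ and each space $\mathcal W$ of §2, the following are equivalent:*

(a) *every continuous $f\in\mathcal W$ satisfies $\nabla f(x)\in\partial f(x)$ almost everywhere;*

(b) *for every continuous $f\in\mathcal W$, the sets $\partial f(x)$ and $\tilde\partial f(x)$ meet at some interior point $x$;*

(c) *$\mathcal W$ is supercritical.*

COROLLARY 2. *For $n\geq3$ there is a continuous $f\in W^{1,n-1}(Q)$ such that $f_1=f$ and $f_2=-f$ have nonempty subdifferentials at every interior point, while the rule*

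$$\partial(f_1+f_2)(x)\subset\operatorname{cl}[\partial f_1(x)+\partial f_2(x)]$$

*holds at none. Moreover, $\nabla f(x)$ lies almost nowhere in the symmetrized subgradient set $\operatorname{cl}\operatorname{co}[\partial f(x)\cup\tilde\partial f(x)]$ discussed in* [**15**, §8].

In Corollary 1, condition (c) implies the other two by Theorem 1. If (c) fails, take $\alpha=1$ and $\beta=-1$ in Theorem 2(i). Then (b) fails by (6.1), and (a) fails because $\nabla f$ is small in $L^1$. Corollary 2 is the case $\alpha=0$, $\beta=1$, $g=2$ of Theorem 2(ii).

*Proof of Theorem* 2. Put $\eta_k=100^{-k-2}\epsilon$ for $k\geq-1$, and $\mu_k=\eta_{k-2}$. Begin with $b_0=0$ and $f_0=0$. Constant paths show that this pair has properties $L(0,\epsilon_0)$ and $U(0,\epsilon_0)$, where $\epsilon_0$ bounds $|\alpha|$ and $|\beta|$.

At stage $k\geq1$, apply Proposition 4 to $(b_{k-1},f_{k-1})$ with $\eta=\eta_k$ and $\mu=\mu_k$. For odd $k$ use it as stated, and for even $k$ use it with the two properties interchanged. In case (ii), follow this by Proposition 5 with $\eta=\eta_k$ and $\theta=\eta_{k+1}^2$, which increases each error in the two properties by at most $\eta_k$. Call the result $(b_k,f_k)$.

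After stage $k$, the property just treated holds with errors $2\eta_k$, and the errors in the other one have grown by at most $2\eta_k$. For $k\geq3$, the property treated at stage $k$ therefore enters that stage with errors at most $2\eta_{k-2}+2\eta_{k-1}\leq3\eta_{k-2}$. The same bound holds for the velocity error when $k=1,2$. Consequently

$$(6.2)\qquad|b_k-b_{k-1}|\leq4\eta_{k-2}\quad(k\geq1),\qquad|f_k-f_{k-1}|\leq5\eta_{k-2}\quad(k\geq3).$$

All the fields, including the intermediate ones, are bounded by $\epsilon/20$, so Proposition 5 is applicable. The pairs $(b_k,f_k)$ converge uniformly to a continuous pair $(b,f)$.

In case (i), $\|f_k-f_{k-1}\|\leq\eta_k$, so $f\in\mathcal W$ and $\|f\|<\epsilon$. In case (ii), for $k\geq2$, Proposition 5 is applied to a pair with $\|E\|_Y\leq2\eta_k^2$, by Proposition 4(d). Hence $\|f_k-f_{k-1}\|\leq6\eta_k$, and again $f_k\to f$ in $\mathcal W$. Since $E(b_k,f_k)\to0$ in $L^1$, we get $E(b,f)=0$ almost everywhere, which is (ii).

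By the Arzelà–Ascoli theorem, the limit pair has properties $L(0,0)$ and $U(0,0)$. In particular, through every $x'=(s,y)$ there is a $C^1$ solution of $\sigma'=b(t,\sigma)$ with

$$(6.3)\qquad f(t,\sigma(t))\leq f(x')+\int_s^t\alpha(t',\sigma(t'))\,dt'\quad\text{for all }t\in[0,1].$$

Let $x$ be an interior point. In (2.1), use the vectors

$$v'=\lambda^{-1}\big[(s\pm\lambda,\sigma(s\pm\lambda))-x'\big].$$

They tend to $\pm X(x)$ as $x'\to x$ and $\lambda\downarrow0$, because $b$ is continuous. So (6.3) gives $f^\uparrow(x;\pm X(x))\leq\pm\alpha(x)$, and therefore

$$(6.4)\qquad\partial f(x)\subset\{z\mid\langle X(x),z\rangle=\alpha(x)\}.$$

For the reverse inclusion we use Proposition 4(c). Let $k\geq3$ be odd. By (6.2), all changes made to the function after the use of Proposition 4 at stage $k$ add up to at most $6\eta_{k-1}=0.06\,\mu_k$. Thus there are points $(s_k,y_k)\to x$ and radii $w_k<\eta_k^2$ with

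$$f(s_k,y')\geq f(s_k,y_k)+\mu_k/2\quad\text{whenever }|y'-y_k|=w_k.$$

Fix $q\in\mathbf R^d$ and put $F(t,y)=f(t,y)-\langle q,y\rangle$. Since $\mu_k/w_k\to\infty$, for large $k$ there is $\lambda_k\in(0,w_k)$ such that $F>F(s_k,y_k)$ on the lateral boundary of the cylinder

$$|t-s_k|\leq\lambda_k,\qquad|y-y_k|\leq w_k.$$

For $A_k$ large, $F+A_k(t-s_k)^2$ exceeds $F(s_k,y_k)$ on the two ends as well. It then attains its minimum over the cylinder at an interior point $x_k$. Hence $D^-f(x_k)$ contains a vector of the form $(c_k,q)$.

By Proposition 1 and (6.4), $c_k=\alpha(x_k)-\langle b(x_k),q\rangle$. Passing to the limit, we obtain

$$\big(\alpha(x)-\langle b(x),q\rangle,\ q\big)\in\partial_Lf(x).$$

These vectors fill the hyperplane in (6.4), so Proposition 1 yields the first line of (6.1). The second follows in the same way from $U(0,0)$ and the even stages.

**7. Lower and upper subgradients in the plane.** The construction depends on the ability of curves to pass around one another. In the plane they cannot, and a disagreement as strong as (6.1) is indeed exceptional.

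THEOREM 3. *Let $f$ be continuous on an open subset of $\mathbf R^2$. The points $x$ at which $\partial f(x)$ and $\tilde\partial f(x)$ are nonempty and disjoint form a nowhere dense set.*

*Proof.* We use three results of [**15**]. If $\partial f(x)\neq\emptyset$, its support function is $f^\uparrow(x;\cdot)$ (Theorem 4 there). The function $f$ is directionally Lipschitzian at $x$ if and only if $\{v\mid f^\uparrow(x;v)<\infty\}$ has interior points (Proposition 2). In that event $\partial f(x)=\tilde\partial f(x)$ (Theorem 6).

Let the two sets be nonempty and disjoint at $x$. It suffices to find, in every neighborhood of $x$, a nonempty open set on which they coincide.

By the facts just quoted, applied to $f$ and $-f$, each of the two sets contains a line. Being disjoint, closed and convex, they are unions of lines with a common direction, and they are at positive distance from each other. After rotating the coordinates $(t,y)$, subtracting a linear function and multiplying by a positive constant, we may suppose that

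$$f^\uparrow(x;e_1)<-1,\qquad(-f)^\uparrow(x;e_1)<-1,\qquad e_1=(1,0).$$

By (2.1), from every $x'$ near $x$ and for every small $\lambda$, there is a step $\lambda v$ with $|v-e_1|\leq1/4$ that lowers $f$ by at least $\lambda$. Another such step raises $f$ by at least $\lambda$. Iterate these steps and let $\lambda\downarrow0$. We obtain $T>0$ and an arbitrarily small open square $V$ about $x$ with the following property. From each $(s,y)\in V$ issue paths $\sigma_-,\sigma_+$ on $[s,s+T]$, with Lipschitz constant at most $1$ and graphs in a fixed compact part of the domain, such that

$$(7.1)\qquad f(t,\sigma_-(t))\leq f(s,y)-\tfrac12(t-s),\qquad f(t,\sigma_+(t))\geq f(s,y)+\tfrac12(t-s).$$

Call $y_0<\dots<y_m$ a *zigzag* at time $s$ if the points $(s,y_j)$ lie in $V$ and the differences $f(s,y_{j+1})-f(s,y_j)$ are nonzero and alternate in sign. Start a path $\sigma_+$ at each high point of a zigzag and a path $\sigma_-$ at each low point. By (7.1), neighboring paths never meet, so they keep their order. At time $s+T$ the values of $f$ on neighboring paths differ by at least $T$. By uniform continuity, neighboring paths are then at least a fixed distance apart. Hence $m$ is bounded, independently of $s$.

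Take a zigzag of maximal length, at a time $s_0$. If $m=0$, then $f$ is independent of $y$ in $V$; put $R=V$. Otherwise suppose that $f(s_0,y_0)<f(s_0,y_1)$. Choose a nondegenerate closed interval $B\subset(y_0,y_1)$ on which $f(s_0,\cdot)$ lies strictly between these two values. This inequality and the zigzag persist for $s$ near $s_0$. For such $s$, the function $f(s,\cdot)$ is nondecreasing on $B$, since otherwise two points of $B$ could be inserted in the zigzag. So $f$ is nondecreasing in $y$ on an open rectangle $R\subset V$.

For $(s,y)\in R$ and small $h'\geq h>0$, it follows that

$$f(s+h,y-h')\leq f(s+h,\sigma_-(s+h))\leq f(s,y).$$

Thus $f^\uparrow(x';v)\leq0$ for all $x'\in R$ and all $v$ near $(1,-2)$. If instead $f(s_0,y_0)>f(s_0,y_1)$, the same argument applies with $(1,2)$. In either case $f$ is directionally Lipschitzian throughout $R$, and $\partial f=\tilde\partial f$ there.

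**8. Viscosity solutions.** Let $F$ be continuous. A continuous function $u$ is a *viscosity solution* of $F(x,u,Du,D^2u)=0$ if, for every $C^2$ function $\psi$, the number $F(x,u(x),\nabla\psi(x),\nabla^2\psi(x))$ is nonnegative at local minima of $u-\psi$ and nonpositive at local maxima. For equations of first order this means $F\geq0$ on $D^-u$ and $F\leq0$ on $D^+u$.

THEOREM 4. (a) *A continuous viscosity solution on an open subset of $\mathbf R^n$ satisfies its equation almost everywhere if it belongs to $W^{2,p}_{\rm loc}$ with $p\geq1$ and $p>(n-1)/2$. For an equation of first order it suffices that $u\in W^{1,p}_{\rm loc}$ with $p>n-1$, or that $\nabla u\in L^{n-1,1}_{\rm loc}$.*

(b) *Let $n\geq3$, let $\mathcal W$ be subcritical, and let $H\in C^\infty(\mathbf R^n)$ be negative in the open unit ball and zero elsewhere. There is a uniformly continuous viscosity solution $u$ of $H(Du)=0$ on $\mathbf R^n$, locally of class $\mathcal W$, such that $H(\nabla u)\neq0$ on a set of positive measure.*

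*Proof.* For (a), pass to the limit in the two inequalities along the sequences provided by Theorem 1.

For (b), take $f$ and $X$ from Theorem 2(i), with $\alpha=\beta=-2$. Choose $\epsilon$ so small that $|\nabla f|<1$ on a subset of positive measure of the slab $2/5<t<3/5$. Let $\theta(t)\geq0$ be smooth, with compact support in $(0,1)$, and equal to $1$ on $[1/3,2/3]$. Let $k(t)$ be smooth and nonincreasing, with

$$k'=0\ \text{ on }[2/5,3/5],\qquad k'=-2-\max|\theta'|\max|f|\ \text{ outside }[1/3,2/3].$$

Put $u=\theta(t)f+k(t)$ on $\mathbf R^n$. This function is uniformly continuous and locally of class $\mathcal W$. On the slab, $\nabla u=\nabla f$, so $H(\nabla u)<0$ on a set of positive measure.

The inequality on $D^+u$ holds because $H\leq0$. Let $z\in D^-u(x)$, where $x=(s,y)$. If $s\notin(0,1)$, then $u=k(t)$ near $x$, and $|z|\geq2$. If $s\in(0,1)$, the path in (6.3) gives

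$$u(t,\sigma(t))\leq\theta(t)[f(x)-2(t-s)]+k(t),$$

with equality at $t=s$. Therefore

$$\langle X(x),z\rangle\leq\theta'(s)f(x)-2\theta(s)+k'(s)\leq-2.$$

Since $|X|\leq2$, we have $|z|\geq1$. In both cases $H(z)=0$, and the proof is complete.

*Remark* 1. Part (b) applies to $W^{1,n-1}$ for $n\geq3$, and to $W^{2,(n-1)/2}$ for $n\geq4$. So the exponents in (a) cannot be lowered in these dimensions. For the second exponent, the example is an equation of first order regarded as a degenerate elliptic equation; no claim is made about uniformly elliptic ones. For $n\leq3$, Theorem 1 shows that $W^{2,1}_{\rm loc}$ is sufficient.

*Remark* 2. The failure in (b) occurs in a well-posed problem. The function $U(\tau,x)=u(x)$ is a viscosity solution of

$$\partial U/\partial\tau+H(D_xU)=0,\qquad U(0,\cdot)=u,$$

and this problem has only one uniformly continuous viscosity solution [**12**]. The distributional derivatives of that solution are locally integrable functions, yet they violate the equation on a set of positive measure.

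*Remark* 3. For linear equations with continuous coefficients, the failure can have full measure. Let $n\geq3$ and $\mathcal W=W^{1,n-1}$ in Theorem 2(ii). With $\alpha=\beta=0$ and $g=1$, the function $f$ is a viscosity solution of $\langle X,Df\rangle=0$, while $\langle X,\nabla f\rangle=1$ almost everywhere. With $\alpha=1$ and $\beta=-1$, it is a viscosity solution of $\langle X,Df\rangle=c$ for every $c\in[-1,1]$. Thus, for Hamiltonians depending on $x$, the phenomenon of [**19**] occurs for linear operators and in $W^{1,n-1}$. By Theorem 4(a), it cannot occur in $W^{1,p}$ for any $p>n-1$.
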